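\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\err}{\operatorname{err}}
\newcommand{\MAE}{\operatorname{MAE}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{When Does Noise-Corrected Ordinal Regression Overfit?\\ A Dichotomy for Separable Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordinal regression model can be trained on noisy ranks by correcting the cross entropy loss with the inverse of the noise matrix. In large models the corrected empirical risk is often unbounded below, so training diverges and norm-based guarantees become empty. We determine which noise matrices make this divergence harmful. Suppose that the matrix is known, invertible and not a permutation, and that the clean ranks are separable with a margin in a fixed bounded feature space of any dimension. If the unbiased estimate of the rank has positive variance for every true rank, then unregularized gradient descent on $n$ examples keeps clean error $\tilde O(n^{-1/2})$ at all iterations after a burn-in. This rate is sharp up to logarithms. For every other such matrix and all large $n$, there is a problem with fixed margin on which the final error is a constant, with constant probability. The positive half comes from a generalization bound with no capacity term for the learned model. That bound also applies to multi-pass SGD on fixed features, and to risk minimization and boosting over normed classes of deep networks. Without separability, its limiting error is nearly linear in the best clean cross entropy risk.
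\end{abstract}

\section{Introduction}
In ordinal regression the label of an example is one of $K$ ordered ranks, such as an age group, a credit grade or a stage of a disease. The usual model compares one real score with $K-1$ thresholds. It is trained with a sum of binary losses, one for each threshold \cite{chu,lilin,cao}.

Ranks assigned by people are often wrong. When the errors follow a known matrix $\N$, applying $\N^{-1}$ to the loss gives an unbiased estimate of the clean loss \cite{natarajan,patrini17}. Garg and Manwani \cite{garg} brought this method to ordinal regression. They proposed a noise model in which nearby ranks are confused most often, analyzed the expected order of the thresholds after one SGD step, and bounded the excess risk by the Rademacher complexity of the model class.

That bound does not describe a large model trained for a long time. Since $\N^{-1}$ has negative entries, the corrected empirical risk can tend to $-\infty$ while the norm of the model grows without limit. Negative empirical risk has repeatedly been blamed for overfitting, and several methods give up unbiasedness to avoid it \cite{kiryo,lu,chou}. Forward correction has a nonnegative loss, but it collapses to hard labels once the sample is memorized \cite{feng}. Guarantees for gradient descent under label noise commonly rely on early stopping \cite{li}. Shamir \cite{shamir} showed that gradient methods never overfit clean separable data, by proving that they reach a large normalized margin. The corrected loss need not give such a margin, because its limiting direction can leave many training points exactly on a threshold.

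We show that, on separable problems, the harm done by divergence is decided by a simple property of $\N$.

\subsection*{Contributions}
Throughout, $\N$ is known and invertible. We say that it \emph{perturbs every rank} if the unbiased estimate of the rank has positive variance for each true rank. The noise model of \cite{garg} with positive entries has this property.
\begin{enumerate}
\item For such noise, we bound the clean error of all models at once, whatever their norm, in terms of a duality gap of the corrected risk. Capacity is paid only for a fixed comparator, whose clean cross entropy risk also enters the bound (Theorem~\ref{thm:gen}).
\item We bound this gap for gradient descent and multi-pass SGD on fixed features, and for risk minimization and boosting over arbitrary normed score classes (Theorem~\ref{thm:alg}). When the resulting error is small and all ranks occur, the thresholds of gradient descent and boosting stay ordered at all late iterations with high probability (Corollary~\ref{cor:rank}).
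\item We classify all invertible noise matrices other than permutations. On problems separable with a margin, the worst-case error of gradient descent run forever is $\tilde\Theta(n^{-1/2})$ if $\N$ perturbs every rank, and $\Theta(1)$ otherwise (Theorem~\ref{thm:dich}).
\end{enumerate}

Two earlier ideas are close to our proofs. The RATT bound \cite{ratt} certifies generalization from a failure to fit random labels, for zero-one risk minimization and for linear least squares. It does not guarantee that this failure occurs. Hirai and Sakabe \cite{hirai} show that gradient descent on an unbounded convex function escapes along the negative gradient of least norm. We need a finite-time version of this, which we prove directly.

\section{Ordinal Regression}
An example $(\x,y)\in\mathcal X\times[K]$ is drawn from an unknown distribution, with $K\ge2$. Scores belong to a normed linear space $\mathcal G$ of functions on $\mathcal X$. A model is $\theta=(g,\bb)\in\mathcal G\times\mathbb R^{K-1}$, with $\|\theta\|^2=\|g\|^2+\|\bb\|_2^2$. Its logits and its prediction are
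\[
h_k(\theta,\x)=g(\x)+b_k,\qquad f_\theta(\x)=1+\sum_{k=1}^{K-1}\mathbb I_{\{h_k(\theta,\x)>0\}}.
\]
We assume that $|h_k(\theta,\x)|\le\kappa\|\theta\|$ for some $\kappa\ge1$. As is customary, suprema over models are assumed measurable.

\subsection{Loss Functions}
Let $z_k(y)=\mathbb I_{\{y>k\}}$ and $s_k(y)=2z_k(y)-1$. The margins of an example are $m_k(\theta,\x,y)=s_k(y)h_k(\theta,\x)$. With $\ell(m)=\log(1+e^{-m})$, the cross entropy loss is
\[
l_{CE}(\theta,\x,y)=\sum_k\ell(m_k)=\sum_k\big[\log(1+e^{h_k})-z_k(y)h_k\big].
\]
Its expectation is denoted $R(\theta)$. We measure performance on clean labels by
\[
\MAE(\theta)=\E|f_\theta(\x)-y|,\qquad \err(\theta)=P\big(m_k(\theta,\x,y)\le0\text{ for some }k\big).
\]
If all margins are positive, the prediction is correct. Hence $\MAE\le(K-1)\err$.

\subsection{Score Classes}
With independent uniform signs $\varepsilon_i$, put
\[
\Rad=n^{-1/2}+\E\sup_{\|g\|\le1}\frac1n\sum_{i=1}^n\varepsilon_ig(\x_i).
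\]
Two cases are of interest.
\begin{itemize}
\item \textbf{Fixed features.} Here $g(\x)=\langle w,\phi(\x)\rangle$ in a Hilbert space, we identify $g$ with $w$, and $\|\phi(\x)\|\le B$. This includes frozen deep representations and bounded neural tangent kernels. We can take $\kappa^2=1+B^2$, and $\Rad\le(1+B)/\sqrt n$.
\item \textbf{Learned features.} Here $g=\sum_lc_lg_l$, where the $g_l$ belong to a uniformly bounded symmetric base class and $\|g\|$ is the infimum of $\sum_l|c_l|$. The unit ball has the Rademacher complexity of the base class. For ReLU networks of fixed depth, with bounded inputs and layers of bounded Frobenius norm, this is $O(n^{-1/2})$ at every width \cite{golowich}.
\end{itemize}

\section{Label Noise Setting}
The learner sees $(\x_i,\tilde y_i)$ for $n$ independent examples $(\x_i,y_i,\tilde y_i)$, where $P(\tilde y=j\mid\x,y)=\N_{yj}$. The stochastic matrix $\N$ is known and invertible. The unbiased loss of \cite{garg} is $\tilde l_{CE}(\theta,\x,j)=\sum_y\N^{-1}_{jy}\,l_{CE}(\theta,\x,y)$. The rows of $\N^{-1}$ sum to one, so
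\begin{equation}\label{eq:loss}
\tilde l_{CE}(\theta,\x,j)=\sum_k\big[\log(1+e^{h_k})-\tilde z_k(j)h_k\big],\qquad \tilde z_k(j)=\sum_{y>k}\N^{-1}_{jy}.
\end{equation}
The correction changes only a linear term, as in the binary case \cite{natarajan,patrini16}. In particular, $\tilde l_{CE}$ is convex in $\theta$. The targets $\tilde z_k(j)$ can lie outside $[0,1]$, which is why the loss can be unbounded below. We write $\tilde L$ for the empirical average of $\tilde l_{CE}$, and $L$ for that of $l_{CE}$ on the hidden clean labels.

\subsection{A Property of the Noise Matrix}
Let $r(j)=\sum_y\N^{-1}_{jy}\,y$. This is the only function of the noisy label with $\E[r(\tilde y)\mid y]=y$ for all $y$.

\begin{definition}
$\N$ \emph{perturbs} the rank $y$ if $r(j)\ne y$ for some $j$ with $\N_{yj}>0$. Equivalently, $\operatorname{Var}(r(\tilde y)\mid y)>0$.
\end{definition}

\noindent\textbf{Example 1.} Since $r$ is not constant, an invertible matrix with positive entries perturbs every rank. This covers inversely decaying noise \cite{garg}, where $\N_{yj}=\rho_y/|y-j|$ for $j\ne y$, provided the $\rho_y$ and the diagonal are positive.

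\medskip\noindent\textbf{Example 2.} A rank that is never mislabeled is not perturbed. For $K=2$, this is the one-sided noise that arises in learning from positive and unlabeled data.

\medskip
If no rank is perturbed, the rows of $\N$ have disjoint supports, and so $\N$ is a permutation matrix.

\section{Robust Ordinal Regression without Early Stopping}
For soft labels $p\in[0,1]^{n\times(K-1)}$, consider the linear functional
\[
V_p(\theta)=\frac1n\sum_{i,k}\big(\tilde z_k(\tilde y_i)-p_{ik}\big)h_k(\theta,\x_i).
\]
By \eqref{eq:loss}, every negative gradient of $\tilde L$ has this form. Using the dual norm for functionals, define
\[
\nu=\min_p\|V_p\|,\qquad \tau(\theta)=\tilde L(\theta)+\nu\|\theta\|.
\]
The minimum of $\tilde L$ over a ball of radius $\varrho$ is $-\nu\varrho+O(1)$, as the appendices show. The \emph{gap} $\tau(\theta)\ge0$ is what remains of the corrected risk once this divergence is removed. It depends only on the noisy sample.

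\subsection{Generalization Bound}
Fix any comparator model $u$, independent of the sample and unknown to the learner. Put
\[
U=\max(1,\|u\|),\qquad \epsilon_n=R(u)+U\Rad .
\]
Let $\psi(t)=t\log(e/t)$ for $0\le t\le1$ and $\psi(t)=1$ for $t>1$. This function is nondecreasing, concave and subadditive. The letter $C$ denotes constants that depend only on $\N$ and $\kappa$.

\begin{theorem}\label{thm:gen}
Suppose that $\N$ perturbs every rank. For every distribution and every score class, there is a function $Z\ge0$ of the sample, with $\E Z\le C\psi(\epsilon_n)$, such that
\[
\err(\theta)\le C\psi(\tau(\theta))+Z\qquad\text{for all models }\theta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gen}. It has two steps. First, the clean targets form a vertex of the cube of soft labels, and an accurate comparator forces the optimal $p$ close to that vertex. A model with a small gap therefore gives most training points their \emph{clean} rank.

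Second, each rank has training points whose noisy label pushes the score down, and others whose label pushes it up. We show that a fresh point, which is not pushed at all, can hardly do worse than these. The comparison uses the fact that all logits share one scalar score.

\subsection{Learning Algorithms}
The iterative methods below start at $\theta_0=0$. They use no penalty, clipping or projection.

\begin{theorem}\label{thm:alg}
Suppose that $\N$ perturbs every rank, and let $T,T_0\ge1$.
\begin{enumerate}
\item[(a)] \emph{Risk minimization.} Let $\Theta_\delta$ contain every model that minimizes $\tilde L$ to within $\delta$ over some ball $\{\|\theta\|\le\varrho\}$ with $\varrho\ge\|u\|$. Then
\[
\E\sup_{\theta\in\Theta_\delta}\err(\theta)\le C\psi(\epsilon_n+\delta).
\]
\item[(b)] \emph{Gradient descent.} With fixed features, let $\theta_{t+1}=\theta_t-\eta\nabla\tilde L(\theta_t)$, where $0<\eta\le2/(K\kappa^2)$. Then
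\[
\E\sup_{T\ge T_0}\err(\theta_T)\le C\psi\Big(\epsilon_n+\frac{U^2}{\eta T_0}\Big).
\]
\item[(c)] \emph{SGD.} With fixed features, let each step of size $\eta>0$ use one training example, drawn uniformly with replacement. Then
\[
\E\err(\theta_T)\le C\psi\Big(\epsilon_n+\frac{U^2}{\eta T}+\eta\log(eT)\Big).
\]
\item[(d)] \emph{Boosting.} For any score class, let $\theta_{t+1}=\theta_t+\alpha_td_t$, where $\alpha_t=\kappa^{-1}(t+1)^{-2/3}$ and $d_t$ minimizes the linear functional $\nabla\tilde L(\theta_t)$ over the unit ball. Assume these minima are attained. Then
\[
\E\sup_{T\ge T_0}\err(\theta_T)\le C\psi\big(\epsilon_n+\sqrt{U\Rad}+UT_0^{-1/3}\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The bound of \cite[Theorem 4]{garg} grows linearly with the radius of the class, whereas (a) does not involve the radius. In (c), the step $\eta=T^{-1/2}$ allows any number of passes over the sample. Parts (a) and (d) apply to learned features, where each boosting step adds one base network.

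No margin is needed for consistency. Suppose that $y$ is a function of $\x$, that $\mathcal G$ is dense in $L^1$ of the input distribution, and that $\Rad\to0$. Taking $g\approx\lambda y$ and $b_k=-\lambda(k+\frac12)$ with $\lambda$ large shows that $\inf_uR(u)=0$. So the left sides of (b) and (d) tend to zero as $n$ and $T_0$ tend to infinity in any manner.

\subsection{Rank Consistency}
If $b_k\le b_{k+1}$, then every example of rank $k+1$ has a nonpositive margin, so $\err(\theta)\ge P(y=k+1)$. Markov's inequality now gives an ordering guarantee for the realized trajectory.

\begin{corollary}\label{cor:rank}
In Theorem~\ref{thm:alg}(b) or (d), let $\epsilon$ denote the right side, and suppose that each rank has probability at least $\pi>0$. With probability at least $1-\epsilon/\pi$, every iterate with $T\ge T_0$ satisfies $b_1>\dots>b_{K-1}$.
\end{corollary}

\subsection{Estimated Noise Rates}
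Suppose that the loss is built from a stochastic matrix $\hat\N$ that is independent of the sample and sufficiently close to $\N$. Theorems~\ref{thm:gen} and~\ref{thm:alg} then hold with $\Rad+\|\hat\N-\N\|$ in place of $\Rad$. Indeed, their proofs use unbiasedness only twice. In Lemma~\ref{lem:comp}, the functional $\xi$ acquires a mean of norm at most $C\|\hat\N-\N\|$. In Appendix~\ref{app:exch}, the strict inequality $a>0$ persists by continuity.

\subsection{The Dichotomy}
Call a distribution with fixed features \emph{$B$-separable} if $\|\phi\|\le B$ and some model of norm at most $B$ has all margins at least $1$ almost surely.

\begin{theorem}\label{thm:dich}
Let $\N$ be invertible and not a permutation matrix, and let $B\ge25K^2$. Run gradient descent as in Theorem~\ref{thm:alg}(b), with $\kappa^2=1+B^2$. There are $c,C>0$, depending only on $\N$ and $B$, such that the following hold for all large $n$.
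\begin{enumerate}
\item[(i)] If $\N$ perturbs every rank, then every $B$-separable problem satisfies
\[
\E\sup_{T\ge\sqrt n\log n/\eta}\MAE(\theta_T)\le\frac{C\log^2n}{\sqrt n}.
\]
Some $B$-separable problem has $\E\liminf_{T\to\infty}\MAE(\theta_T)\ge c/\sqrt n$.
\item[(ii)] Otherwise, some $B$-separable problem has $\liminf_{T\to\infty}\MAE(\theta_T)\ge1/8$ with probability at least $c$.
\end{enumerate}
The problems in the two lower bounds depend on $n$.
\end{theorem}

The proof is in Appendix~\ref{app:dich}.

\section{Discussion}
Theorem~\ref{thm:dich}(i) includes models that are large enough to memorize. Take $n$ equally likely inputs with orthonormal features, all of rank $y$. A test input occurs exactly once in the sample with probability at least $1/e$. Any rule that reproduces the noisy label on such inputs has expected MAE at least $(1-\N_{yy})/e$. The corrected loss has vanishing error on the same problem, however long it is trained.

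The failure in (ii) is caused by training too long. On the same problems, minimizing $\tilde L$ over a ball of radius $B\log n$ is consistent by the usual Rademacher bound. The failure can also be removed by \emph{adding} noise. Pass the observed labels through any invertible stochastic matrix $\mathbf P$ with positive entries, and correct for $\N\mathbf P$. This matrix has positive entries, so (i) applies.

Long and Servedio \cite{long} showed that random label noise defeats boosting with convex potentials that decrease to zero. Theorem~\ref{thm:alg}(d) lies outside their result because its potential is unbounded below.

\section{Conclusions and Future Work}
For known invertible noise other than a permutation, gradient descent on the corrected ordinal loss can be run forever on all margin-separable problems exactly when every rank is perturbed.

Our results have limits. When the clean rank is random given $\x$, the bounds level off at $C\psi(\inf_uR(u))$ and do not give Bayes consistency. The constants are not optimized, and they grow as the noise on some rank vanishes. We do not analyze end-to-end back-propagation, so the overfitting reported for deep networks in \cite{lu,chou} is not contradicted. The corrected hinge loss and the softmax loss for unordered classes are also left open.

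\appendix
\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
\subsection{The Optimal Soft Labels}
Put $\zeta_k(y,j)=\tilde z_k(j)-z_k(y)$. Then
\[
\E[\zeta_k(y,\tilde y)\mid\x,y]=0,\qquad \sum_k\zeta_k(y,j)=r(j)-y.
\]
Let $M=\max_j\sum_y|\N^{-1}_{jy}|$. For $p\in[0,1]$ we have $|\tilde z_k(j)-p|=|\sum_y\N^{-1}_{jy}(z_k(y)-p)|\le M$.

Let $\xi$ be the functional $V_p$ at the clean targets $p_{ik}=z_k(y_i)$. Thus $\tilde L=L-\xi$ and $\nu\le\|\xi\|$.

Now fix a minimizer $p$ in the definition of $\nu$, and set
\[
v=V_p,\qquad q_{ik}=|p_{ik}-z_k(y_i)|,\qquad \bar q=\frac1n\sum_{i,k}q_{ik}.
\]
Writing $m_{ik}(\theta)=m_k(\theta,\x_i,y_i)$, we have
\begin{align}
v(\theta)&=\xi(\theta)+\frac1n\sum_{i,k}q_{ik}m_{ik}(\theta),\label{eq:v}\\
G(\theta):=\tilde L(\theta)+v(\theta)&=\frac1n\sum_{i,k}\big[\ell(m_{ik}(\theta))+q_{ik}m_{ik}(\theta)\big]\le\tau(\theta).\label{eq:G}
\end{align}
Since $\ell(m)+m=\ell(-m)$, each bracket is at least $\ell(|m_{ik}(\theta)|)>0$.

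\begin{lemma}\label{lem:comp}
Let $\mathcal E=L(u)+2U\|\xi\|$. Then $G(u)\le\tau(u)\le\mathcal E$ and $\bar q\le2\mathcal E$. Moreover, $\E\|\xi\|\le C\Rad$ and $\E\mathcal E\le C\epsilon_n$.
\end{lemma}
\begin{proof}
We have $\tau(u)=L(u)-\xi(u)+\nu\|u\|\le\mathcal E$. For $q\in[0,1]$,
\[
qm+2\ell(m)\ge q\big(\ell(m)+\ell(-m)\big)\ge q.
\]
Summing at $u$ gives $\bar q\le G(u)+L(u)\le2\mathcal E$. Finally,
\[
\xi(\theta)=\frac1n\sum_i\big(r(\tilde y_i)-y_i\big)g(\x_i)+\sum_kb_k\,\frac1n\sum_i\zeta_k(y_i,\tilde y_i),
\]
and all summands are centered. By symmetrization and contraction, the first part has expected norm at most $2KM\Rad$. A variance bound gives $M\sqrt{K/n}$ for the second.
\end{proof}

\subsection{An Exchange Lemma}\label{app:exch}
Fix a rank $y$ of positive probability and a sign $s$ for which $\mathcal K=\{k:s_k(y)=s\}$ is nonempty. Define
\[
\mu(\theta,\x)=\min_{k\in\mathcal K}m_k(\theta,\x,y)=s\,g(\x)+\min_{k\in\mathcal K}s\,b_k .
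\]
Say that $\theta$ \emph{fails} at $\x$ if $\mu(\theta,\x)\le0$.

Given $y$, the variable $r(\tilde y)-y$ is centered and not identically zero. So there is a label $j$ with $\N_{yj}>0$ and $a:=s(y-r(j))>0$. Call an example \emph{marked} if its clean and noisy labels are $(y,j)$. For a marked example,
\begin{equation}\label{eq:push}
-\sum_k\zeta_k(y,j)h_k(\theta,\x)=a\,\mu(\theta,\x)+\chi(\theta),
\end{equation}
where $\chi(\theta)$ does not depend on $\x$.

Put $a_0=\min(a,\frac12)$. A training example $i$ is \emph{regular} for $(\theta,q)$ if $\sum_kq_{ik}\le a_0$ and $m_{ik}(\theta)\ge1$ for all $k$. For an integer $d\ge1$, the pair $(\theta,q)$ has \emph{level $d$} if
\[
n\big(\bar q+2\tau(\theta)\big)\le a_0d .
\]
Such a pair has at most $d$ irregular examples. To see this, note that at most $n\bar q/a_0$ examples violate the first condition. If $q\le\frac12$ and $m<1$, then $\ell(m)+qm\ge\ell(1)>\frac14$. So by \eqref{eq:G}, at most $4n\tau(\theta)\le2n\tau(\theta)/a_0$ further examples violate the second.

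\begin{lemma}\label{lem:exch}
Let $S=S_0\cup A$ and $S'=S_0\cup A'$ be samples of size $n$, where $A$ and $A'$ consist of marked examples. Let $(\theta,q)$ have level $d$ on $S$, and let $(\theta',q')$ have level $d$ on $S'$. Suppose that
\begin{itemize}
\item every example in $A$ is regular for $(\theta,q)$, and $\theta'$ fails at it;
\item every example in $A'$ is regular for $(\theta',q')$, and $\theta$ fails at it.
\end{itemize}
Then $|A|=|A'|\le d/2$.
\end{lemma}
\begin{proof}
We may assume that $A$ and $A'$ are nonempty, so both models are nonzero. Put $\lambda=1/\|\theta\|$ and $\bar\theta=\lambda\theta$, and define $\lambda'$ and $\bar\theta'$ in the same way. For an example $i$, let
\[
H_i(\theta)=\sum_k\big[\max(0,-m_{ik}(\theta))-\zeta_k(y_i,\tilde y_i)h_k(\theta,\x_i)\big].
\]
This function is positively homogeneous and is at most the corrected loss of the example. On $S$ we have $n\tau(\theta)\le ad/2$ and $v(\bar\theta')\le\nu$. Therefore
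\begin{equation}\label{eq:cert}
\sum_{i\in S}H_i(\bar\theta)\le\lambda n\tilde L(\theta)\le\frac{\lambda ad}2-n\nu\le\frac{\lambda ad}2-nv(\bar\theta').
\end{equation}
By \eqref{eq:v}, example $i$ contributes
\[
J_i=-\sum_k\big[q_{ik}m_{ik}(\bar\theta')+\zeta_k(y_i,\tilde y_i)h_k(\bar\theta',\x_i)\big]
\]
to $-nv(\bar\theta')$. For $i\in S_0$ we use $J_i\le H_i(\bar\theta')$.

Let $i\in A$, and pick any input $\x'$ in $A'$. Then $\mu(\theta',\x_i)\le0<\mu(\theta',\x')$, so $s\,g'(\x_i)<s\,g'(\x')$. For $k\notin\mathcal K$ it follows that $m_{ik}(\theta')>m_k(\theta',\x',y)>0$. Hence $m_{ik}(\bar\theta')\ge\mu(\bar\theta',\x_i)$ for \emph{every} $k$, and \eqref{eq:push} gives
\[
J_i\le\Big(a-\sum_kq_{ik}\Big)\mu(\bar\theta',\x_i)+\chi(\bar\theta')\le\chi(\bar\theta').
\]
Regularity and \eqref{eq:push} also give $H_i(\bar\theta)\ge a\lambda+\chi(\bar\theta)$.

Put $\Phi=\sum_{i\in S_0}H_i+|A|\chi$. Then \eqref{eq:cert} yields
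\[
\Phi(\bar\theta)+\lambda a|A|\le\Phi(\bar\theta')+\lambda ad/2 .
\]
The same inequality holds with the two samples exchanged. Adding the two cancels $\Phi$ and leaves $(\lambda+\lambda')a|A|\le(\lambda+\lambda')ad/2$.
\end{proof}

\subsection{Counting}
We now use a ghost sample and a count in the style of sample compression \cite{lw}. Let $P_y$ be the law of $\x$ given $y$. Let $\beta_d$ be the supremum of $P_y(\theta\text{ fails})$ over pairs of level $d$, with $\beta_d=0$ if there are none.

Condition on all labels and on the unmarked inputs. The $n'$ marked inputs are then independent with law $P_y$. Fix $1\le d\le n$ and $1\le t\le n'$, and draw $t$ more marked examples. Removing any $t$-subset $I$ of the $n'+t$ marked examples leaves a sample $S_I$ of size $n$. Call $I$ \emph{bad} if some pair of level $d$ on $S_I$, for some choice of minimizer $p$, fails on all of $I$.

For each bad $I$, fix such a pair and let $W_I$ be its set of irregular marked examples. Then $|W_I|\le d$ and $W_I\cap I=\emptyset$. If $W_I=W_{I'}$, Lemma~\ref{lem:exch} applies with $A=I'\setminus I$ and $A'=I\setminus I'$. So $|I\triangle I'|\le d$.

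There are at most $(2en/d)^d$ sets of at most $d$ marked examples. A bad set is determined by $W_I$ and by its symmetric difference with one fixed bad set having the same $W_I$. Hence there are at most $(2en/d)^{2d}$ bad sets.

Given the original sample, the set of $t$ new examples is bad with probability at least $\beta_d^t$. By exchangeability,
\[
\E\beta_d^t\le(2en/d)^{2d}\Big/\binom{n'+t}{t}\le(2en/d)^{2d}(t/n')^t .
\]
Take $t=t_d=\lceil2d\log(2en/d)+d+\log(1/\delta)\rceil$. Markov's inequality gives $P(n'\beta_d>et_d)\le\delta e^{-d}$. This also holds trivially if $t_d>n'$. So with probability at least $1-\delta$, we have $n'\beta_d\le et_d$ for all $d\le n$.

Now remove the conditioning. The count $n'$ is binomial with mean $nP(y)\N_{yj}$. By the Chernoff bound, this mean is at most $2n'+8\log(1/\delta)$ with probability at least $1-\delta$. On both events,
\[
P(y)\beta_d\le\frac{2et_d+8\log(1/\delta)}{n\N_{yj}}\le C\Big(\psi(d/n)+\frac{\log(1/\delta)}n\Big).
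\]
For a given $\theta$, use $d=\lceil n(\bar q+2\tau(\theta))/a_0\rceil$. If $d>n$, then $\bar q+\tau(\theta)\ge a_0/2$ and the next bound is trivial. Summing over the at most $2K$ pairs $(y,s)$, we find that with probability at least $1-4K\delta$,
\[
\err(\theta)\le C\psi(\tau(\theta))+C\psi(\bar q+1/n)+\frac{C\log(1/\delta)}n\qquad\text{for all }\theta .
\]
Let $Z$ be the positive part of $\sup_\theta[\err(\theta)-C\psi(\tau(\theta))]$. Integrating the tail gives $\E Z\le C\,\E\psi(\bar q+1/n)+C/n$. Lemma~\ref{lem:comp}, Jensen's inequality and $1/n\le\epsilon_n$ finish the proof. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
In each case we bound the gap on a fixed sample. The claim then follows from Theorem~\ref{thm:gen}, Lemma~\ref{lem:comp} and Jensen's inequality.

\subsection{Risk Minimization}
Every negative gradient is some $V_p$, so $\tilde L(u+\theta)\le\tilde L(u)+\max_p(-V_p(\theta))$. By the minimax theorem, the infimum of the last term over $\|\theta\|\le\varrho-\|u\|$ is $-\nu(\varrho-\|u\|)$. Thus
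\[
\inf_{\|\theta\|\le\varrho}\tilde L(\theta)\le\tau(u)-\nu\varrho .
\]
Every $\theta\in\Theta_\delta$ therefore has $\tau(\theta)\le\mathcal E+\delta$.

\subsection{Gradient Descent}
Identify functionals with vectors. Since $v$ has least norm in the convex set $\{V_p\}$, we have $\langle V_p,v\rangle\ge\|v\|^2$ for all $p$. So $\langle\nabla G,v\rangle\le0$ everywhere, and
\begin{equation}\label{eq:mono}
G(\theta+\lambda v)\le G(\theta)\qquad(\lambda\ge0).
\end{equation}
We follow the iterates in a frame that moves along $v$. Put $\omega_t=\theta_t-\eta tv$, so that $\omega_{t+1}=\omega_t-\eta\nabla G(\theta_t)$. The inequality $\|v\|\|\theta_T\|\le\eta T\|v\|^2/2+\|\theta_T\|^2/(2\eta T)$ gives
\begin{equation}\label{eq:gap}
\tau(\theta_T)\le G(\theta_T)+\frac{\|\omega_T\|^2}{2\eta T}\le G(\theta_T)+\frac{\|\omega_T-u\|^2+U^2}{\eta T}.
\end{equation}
Convexity and \eqref{eq:mono} give
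\begin{equation}\label{eq:cvx}
\langle\nabla G(\theta_t),\omega_t-u\rangle\ge G(\theta_t)-G(u+\eta tv)\ge G(\theta_t)-G(u).
\end{equation}
The function $G$ is nonnegative and $(K\kappa^2/4)$-smooth, so $\eta\|\nabla G\|^2\le G$. Hence
\[
\|\omega_{t+1}-u\|^2\le\|\omega_t-u\|^2-\eta G(\theta_t)+2\eta G(u).
\]
By \eqref{eq:mono} and smoothness, $G(\theta_{t+1})\le G(\theta_t-\eta\nabla G(\theta_t))\le G(\theta_t)$. Summing over $t<T$ therefore yields
\begin{equation}\label{eq:gd}
\eta T\,G(\theta_T)+\|\omega_T-u\|^2\le U^2+2\eta T\,G(u).
\end{equation}
With \eqref{eq:gap}, this shows that $\tau(\theta_T)\le2\mathcal E+2U^2/(\eta T)$ for every $T$.

\subsection{Stochastic Gradient Descent}
We use the last-iterate argument of Shamir and Zhang \cite{sz} in the moving frame. Expectations here are over the algorithm only.

The single-example gradients and $v$ have norm at most $KM\kappa$. Put $\Gamma=2(KM\kappa)^2$ and $G_t=\E G(\theta_t)$. By \eqref{eq:cvx},
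\begin{equation}\label{eq:sgd}
\E\|\omega_{t+1}-u\|^2\le\E\|\omega_t-u\|^2-2\eta\big(G_t-G(u)\big)+2\eta^2\Gamma .
\end{equation}
Let $Q=G(u)+U^2/(2\eta T)+\eta\Gamma$, and let $\bar G_k$ be the mean of $G_{T-k},\dots,G_T$. Summing \eqref{eq:sgd} over $t<T$ gives $\E\|\omega_T-u\|^2\le2\eta TQ$. Summing over $t\le T$ gives $\bar G_T\le Q$.

For $t\ge T-k$, \eqref{eq:mono} gives $G(\omega_{T-k}+\eta tv)\le G(\theta_{T-k})$. So for these $t$, \eqref{eq:sgd} also holds with $\omega_{T-k}$ in place of $u$ and $G_{T-k}$ in place of $G(u)$. Summing gives $\bar G_k\le G_{T-k}+\eta\Gamma$, and hence
\[
k\bar G_{k-1}=(k+1)\bar G_k-G_{T-k}\le k\bar G_k+\eta\Gamma .
\]
It follows that $G_T=\bar G_0\le Q+\eta\Gamma\log(eT)$. By \eqref{eq:gap},
\[
\E\tau(\theta_T)\le C\big(\mathcal E+U^2/(\eta T)+\eta\log(eT)\big).
\]

\subsection{Boosting}
Put $A_t=\sum_{i<t}\alpha_i$, $\gamma_t=\|\nabla\tilde L(\theta_t)\|$ and $D_t=\tilde L(\theta_t)+\nu A_t$. Then $\|\theta_t\|\le A_t$, $\gamma_t\ge\nu$ and $D_t\ge\tau(\theta_t)$.

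One step changes each logit by at most $\kappa\alpha_t\le1$. For $|\Delta|\le1$ we have $\ell''(m+\Delta)\le e\,\ell''(m)\le e\,\ell(|m|)$. By \eqref{eq:G}, $\frac1n\sum_{i,k}\ell(|m_{ik}(\theta_t)|)\le D_t$. Taylor's theorem now gives
\begin{equation}\label{eq:boost}
D_{t+1}\le(1+\delta_t)D_t-\alpha_t(\gamma_t-\nu),\qquad \delta_t=2(t+1)^{-4/3}.
\end{equation}
The $\delta_t$ are summable, so $D_T\le CD_t$ whenever $T\ge t$. It remains to make $D_t$ small once, for which we adapt the recursion of Zhang and Yu \cite{zy}.

Convexity gives $\tilde L(\theta_t)-\tilde L(u)\le\gamma_t(A_t+\|u\|)$. Since $\gamma_t\ge\nu$, it follows that
\[
(\gamma_t-\nu)(A_{t+1}+U)\ge D_t-\tau(u)-2\nu A_t .
\]
Multiply \eqref{eq:boost} by $A_{t+1}+U$ and use $\alpha_t\le1\le U$. This gives
\[
(A_{t+1}+U)D_{t+1}\le(1+2\delta_t)(A_t+U)D_t+\alpha_t(\mathcal E+2\nu A_t).
\]
As $D_0=(K-1)\log2$, we obtain $D_t\le C(U/A_t+\mathcal E+\nu A_t)$ for $t\ge1$.

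If $\nu A_T^2\le U$, use this bound at $t=T$. Otherwise use it at the first $t$ with $\nu A_t^2>U$, for which $A_t\le\sqrt{U/\nu}+1$. Since $\nu\le\mathcal E$, both cases give
\[
\tau(\theta_T)\le D_T\le C\big(U/A_T+\mathcal E+\sqrt{U\nu}\big).
\]
Finally, $A_T\ge T^{1/3}/\kappa$ and $\E\sqrt\nu\le C\sqrt{\Rad}$. \qed

\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}
\subsection{The Upper Bound in (i)}
Let $u$ be the separating model multiplied by $\log n$. Then $R(u)\le K/n$ and $U\le B\log n$. Apply Theorem~\ref{thm:alg}(b) with $T_0=\lceil\sqrt n\log n/\eta\rceil$. The argument of $\psi$ is $O(\log n/\sqrt n)$, which gives the claim.

\subsection{Facts Used in Both Lower Bounds}
By \eqref{eq:gd}, which holds for every invertible $\N$, we have $\theta_T/(\eta T)\to v$. Write $v=(w,\bb)$. By \eqref{eq:v}, the derivative of $\|V_p\|^2$ in $q_{ik}$ at the minimizer is $2m_{ik}(v)/n$. Optimality therefore gives
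\begin{equation}\label{eq:kkt}
q_{ik}>0\ \Rightarrow\ m_{ik}(v)\le0,\qquad q_{ik}<1\ \Rightarrow\ m_{ik}(v)\ge0 .
\end{equation}
Let $\theta^\circ$ be any model whose training margins are all nonnegative. From \eqref{eq:v} and \eqref{eq:kkt},
\begin{equation}\label{eq:two}
\|v\|^2\le\xi(v),\qquad \langle v,\theta^\circ\rangle\ge\xi(\theta^\circ).
\end{equation}

Since $\N$ is not a permutation matrix, it perturbs some rank $y_1$. Put $b^\circ_k=4(y_1-k)-2$. With these thresholds, an example of rank $y$ has all margins at least $1$ if its score is within $1$ of $4(y-y_1)$. Put $\Lambda=6K^2$, so that $1+4K+\|\bb^\circ\|\le\Lambda$ and $4\Lambda+2\le B$.

Below, $\varsigma$ is a uniform random sign. The vectors $\e_0,\e_1,\e_{\varsigma,l}$ are orthonormal, and $w_0,w_1,w_{\varsigma,l}$ are the corresponding coordinates of $w$.

\subsection{The Lower Bound in (i)}
Let $\pi=1/(16K^2M\Lambda\sqrt n)$. With probability $1-4\pi$, an example has rank $y_1$ and feature $\varsigma\e_1$. There are also four rare inputs, each of mass $\pi$. The features $\pm\e_1+\e_0$ have rank $K$, and the features $\pm\e_1-\e_0$ have rank $1$. The model $\theta^\circ=(\e_1+4K\e_0,\bb^\circ)$ has norm at most $\Lambda$ and all margins at least $1$. So the problem is $B$-separable.

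The variable $\xi(\theta^\circ)$ is an average of independent, bounded, centered terms. Their variance tends to a limit of at least $\operatorname{Var}(r(\tilde y)\mid y_1)>0$. By the central limit theorem, $\xi(\theta^\circ)\ge n^{-1/2}$ with probability bounded away from zero. With probability $1-o(1)$, the sample has at most $8\pi n$ rare examples. On both events, \eqref{eq:two} and the definition of $V_p$ give
\[
\|v\|\ge\frac1{\Lambda\sqrt n},\qquad |w_0|\le8\pi KM .
\]
Suppose that infinitely many iterates predict all four rare inputs correctly. Passing to the limit gives $|\pm w_1+b_k|\le w_0$ for all $k$. Then
\[
\|v\|\le\sqrt{K+1}\,w_0\le8\pi K^2M=\frac1{2\Lambda\sqrt n},
\]
a contradiction. So on these events $\MAE(\theta_T)\ge\pi$ for all large $T$.

\subsection{The Lower Bound in (ii)}
Let $y_0$ be a rank that is not perturbed. With probability $\frac12$, an example has rank $y_1$ and feature $\varsigma\e_1$. Otherwise it has rank $y_0$ and feature
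\[
\e_0+4\Lambda\varsigma\,\e_1+\e_{\varsigma,l},\qquad l\text{ uniform on }[2n].
\]
The model $u=(4(y_0-y_1)\e_0,\bb^\circ)$ shows that this problem is $B$-separable.

\paragraph{A good event.}
Examples of rank $y_0$ have $r(\tilde y)=y_0$. So $\xi=(X\e_1,\xi_b)$, where $X=\frac1n\sum_{i:y_i=y_1}\varsigma_i(r(\tilde y_i)-y_1)$ and $\xi_b$ is the threshold part. The random signs make $X$ and $\xi_b$ uncorrelated. Thus $\sqrt n(X,\xi_b)$ converges in law to a pair of independent centered Gaussians, of which the first is nondegenerate. The event
\[
4\Lambda<\sqrt n\,X<5\Lambda,\qquad \sqrt n\,\|\xi_b\|<1
\]
therefore has probability bounded away from zero. On it, $\|\xi_b\|\le X/(4\Lambda)$. Also, by \eqref{eq:v},
\[
\bar q\le v(u)-\xi(u)\le2\|\xi\|\|u\|=O(n^{-1/2}).
\]
With probability $1-o(1)$, each sign occurs in at least $n/5$ examples of rank $y_0$. We work on both events. For large $n$, each sign then has an example of rank $y_0$ with all $q_{ik}<1$. Call these two examples \emph{witnesses}. By \eqref{eq:kkt}, all their margins under $v$ are nonnegative.

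\paragraph{Some $w_{\varsigma,l}$ is nonzero.}
Suppose not. The vector $w$ is a linear combination of the features, so $w_0=\sum_{\varsigma,l}w_{\varsigma,l}=0$. The witnesses then have scores $\pm4\Lambda w_1$. Their first margins are nonnegative, so $4\Lambda|w_1|\le|b_1|\le\|v\|$. By \eqref{eq:two},
\[
\|v\|^2\le X|w_1|+\|\xi_b\|\|v\|\le\frac{X}{2\Lambda}\|v\| .
\]
Now consider $\theta^\circ=u+\big(\e_1-4\Lambda\sum_{\varsigma,l}\varsigma\,\e_{\varsigma,l},\,0\big)$. All its margins are at least $1$. Using \eqref{eq:two} again,
\[
\tfrac34X\le X-\Lambda\|\xi_b\|\le\xi(\theta^\circ)\le\langle v,\theta^\circ\rangle=w_1+\langle\bb,\bb^\circ\rangle\le\Lambda\|v\|\le\tfrac12X .
\]
This is impossible, since $X>0$.

\paragraph{Unseen inputs get the wrong rank.}
Fix $(\varsigma,l)$ with $w_{\varsigma,l}\ne0$. Consider the inputs of rank $y_0$ and sign $\varsigma$ that do not occur in the sample. Their total mass is at least $\frac18$, and under $v$ they all have score $g^*=w_0+4\Lambda\varsigma w_1$. Either witness shows that $b_{k'}\ge b_k$ whenever $k'<y_0\le k$. By \eqref{eq:v},
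\[
w_{\varsigma,l}=\frac1n\sum_i\sum_kq_{ik}s_k(y_0),
\]
where $i$ runs over the examples at the input $(\varsigma,l)$.

If $w_{\varsigma,l}<0$, one of these examples has $q_{ik}>0$ for some $k\ge y_0$. Then \eqref{eq:kkt} gives $g^*+w_{\varsigma,l}+b_k\ge0$, so $g^*+b_k>0$. The logits with index below $y_0$ are at least as large. Hence at least $y_0$ logits are strictly positive at the unseen inputs.

If $w_{\varsigma,l}>0$, the same reasoning gives $g^*+b_k<0$ for some $k<y_0$. Hence at least $K-y_0+1$ logits are strictly negative at the unseen inputs.

In either case the prediction differs from $y_0$. Since $\theta_T/(\eta T)\to v$, these strict signs are shared by $\theta_T$ for all large $T$. Therefore $\liminf_T\MAE(\theta_T)\ge\frac18$. \qed

\end{document}
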